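\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ave}{\mathop{\mathrm{ave}}}
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Lower Bounds for Sparse Covariance Matrices\\ via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Introduction.} How accurately can a sparse $p\times p$ covariance matrix be
estimated from $n$ Gaussian observations? \citet{CZ} found the minimax rate in the
$\ell_1$ operator norm when $p\ge n^\nu$ for some $\nu>1$. In their Theorem~1,
\citet{RT} (henceforth [RT]) gave lower bounds that dispense with this assumption,
allow general loss functions, and also cover the Frobenius norm. Their proof combines a
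Fano-type theorem, a Kullback--Leibler estimate and a packing lemma for sparse binary
vectors. It uses banding to secure positive definiteness and needs a second packing
argument when the matrices have many nonzero entries.

This note gives a more elementary proof, with three features.
\begin{itemize}
\item[($a$)] {\it No packing and no Fano inequality.} The probabilistic part consists of
a one-dimensional Gaussian integral, a union bound and the Cauchy--Schwarz inequality.
No outside result is needed.
\item[($b$)] {\it One construction.} The same argument covers both norms, every exponent
$q$ and every sparsity level. It gives numerical constants and a probability of error as
close to one as desired (Theorem~\ref{TH:low}).
\item[($c$)] {\it Exact range of validity.} Read literally, the statement in [RT] needs
two amendments. For $q>0$ it requires a condition ensuring that the rate does not exceed
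the parametric rate $p/\sqrt n$ in order, and its constants must be allowed to depend on
$q$ and on the loss function. Corollary~\ref{COR:RT} is the amended statement. The last
section, which is not used in the proof, shows that neither amendment can be avoided.
\end{itemize}

We write $\|A\|$ for the Frobenius norm and $\|A\|_1=\max_j\sum_i|a_{ij}|$ for the
$\ell_1$ operator norm. The identity matrix is $I$. The joint law of i.i.d.\
$\cN_p(0,\Sigma)$ vectors $X_1,\dots,X_n$ is $P_\Sigma$, with expectation $E_\Sigma$.
An estimator $\hat\Sigma$ is any measurable $p\times p$ matrix-valued function of this
sample. Throughout, $n\ge1$ and $p\ge2$.

\medskip

{\bf Frobenius norm and likelihood ratios.} A bound on the Frobenius norm of a
perturbation of $I$ gives both positive definiteness and control of the likelihood
ratio, so no banding is needed. The computation is a special case of a standard
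determinant formula \citep[see, e.g.,][Lemma~6]{CW}.

\begin{lem}\label{LEM:chi}
If $\Delta$ is symmetric and $\|\Delta\|^2\le1/2$, then $\Sigma=I+\Delta$ is positive
definite and $Z_\Sigma=\mathrm dP_\Sigma/\mathrm dP_I$ satisfies
$E_IZ_\Sigma^2\le\exp(n\|\Delta\|^2)$.
\end{lem}
\noindent{\sc Proof.} The squared eigenvalues of $\Delta$ sum to $\|\Delta\|^2$. Hence
each eigenvalue $\mu$ satisfies $\mu^2\le1/2$, and $\Sigma$ is positive definite. In an
orthonormal eigenbasis, $E_IZ_\Sigma^2$ splits into a product in which each eigenvalue
contributes $n$ copies of
$$
\frac1{(1+\mu)\sqrt{2\pi}}\int\exp\Big(-\frac{x^2}{1+\mu}+\frac{x^2}2\Big)\,\mathrm dx
=\frac1{\sqrt{1-\mu^2}}\le\sqrt{1+2\mu^2}\le e^{\mu^2}.
$$
\epr

{\bf Minimax lower bounds without packing.} Let $R>0$. The two classes of [RT] consist
of the positive definite symmetric matrices $\Sigma=(\sigma_{ij})$ with unit diagonal
such that
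$$
\cG^{(0)}_q(R):\ \ \sum_{i\ne j}|\sigma_{ij}|^q\le R,
\qquad\qquad
\cG^{(1)}_q(R):\ \ \max_j\sum_{i:\,i\ne j}|\sigma_{ij}|^q\le R.
$$
For $q=0$ the sums count nonzero entries. As in [RT], $R$ is then an even integer at
most $p(p-1)$ for the first class, and an integer at most $p-1$ for the second. We treat
the two problems together, indexing them by $r\in\{1,2\}$:
$$
\begin{array}{c|c|c|c}
r&\text{class }\cG&\text{distance }d(A,B)&\text{set of positions }S\\ \hline
2&\cG_q^{(0)}(R)&\|A-B\|&\{(i,j):i>j\}\\
1&\cG_q^{(1)}(R)&\|A-B\|_1&\{(i,1):i>1\}
\end{array}
$$
The cardinality $N$ of $S$ is $p(p-1)/2$ or $p-1$, and in both cases
\begin{equation}\label{EQ:S}
p^r\le2rN,\qquad d(A,B)^r\ge\sum_{(i,j)\in S}|a_{ij}-b_{ij}|^r.
\end{equation}
For $0\le q\le r$, put
$$
L=\log\Big(1+\frac{p^r}{Rn^{q/2}}\Big),\qquad\lambda=\sqrt{L/n},\qquad
\psi=(R\lambda^{r-q})^{1/r}.
$$
For $r=2$ and $r=1$, this $\psi$ is the rate $\psi^{(0)}$, respectively $\psi^{(1)}$,
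of [RT] with their constant $c_0$ equal to $1$. (That constant multiplies $p^r$ in $L$,
and any other value changes $\psi$ by a bounded factor.) Finally, let
$$
\phi=\min\{\psi,\ p/\sqrt n,\ \rho,\ 1\},
$$
where $\rho=(R/r)^{1/q}$ if $q>0$ and $\rho=\infty$ if $q=0$. With this truncation, no
further relation between $n$, $p$ and $R$ has to be assumed.

\begin{thm}\label{TH:low}
For $r\in\{1,2\}$, $0\le q\le r$ and every integer $J\ge20$,
$$
\inf_{\hat\Sigma}\sup_{\Sigma\in\cG}
P_\Sigma\Big(d(\hat\Sigma,\Sigma)\ge\frac{\phi}{16J}\Big)\ge1-\Big(\frac{20}J\Big)^{1/4}.
$$
\end{thm}
\noindent{\sc Proof.} We hide one entry of size at most $a$ in each of $k$ blocks of $m$
positions. Let $K=R\lambda^{-q}$, so that $\psi=K^{1/r}\lambda$, and take
$$
k=\max\{1,\min(\lfloor K/r\rfloor,N)\},\qquad m=\lfloor N/k\rfloor,\qquad
a=\frac{\phi}{4k^{1/r}}.
$$
These numbers satisfy
$$
(i)\ \ 2ka^2\le\tfrac12,\qquad(ii)\ \ rka^q\le R,\qquad(iii)\ \ 4na^2\le\log(5m).
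$$
Indeed, $(i)$ follows from $\phi\le1$. If $k=1$, then $(ii)$ follows from $a\le\rho$, or
from $R\ge r$ when $q=0$. If $k>1$, then $K/(rk)\ge1$ and
$a\le\lambda(K/(rk))^{1/r}$, so that $a^q\le\lambda^qK/(rk)=R/(rk)$.

For $(iii)$, use the increasing function $h(x)=x^{2/r}\log(e+p^r/x)$, $x>0$. Since
$Rn^{q/2}=KL^{q/2}$, either $L\le1$ or $L\le\log(1+p^r/K)$. Thus
$n\psi^2=K^{2/r}L\le h(K)$, and clearly $p^2\le h(p^r)$. Moreover, $2rk\ge K$ if $k<N$,
while $2rk\ge p^r$ if $k=N$. As $(2r)^{2/r}=4$, we obtain from \eqref{EQ:S}
$$
n\phi^2\le h(2rk)\le4k^{2/r}\log(e+N/k)\le4k^{2/r}\log(5m),
$$
which is $(iii)$.

Now fix $k$ disjoint blocks of $m$ positions in $S$. Fill each block with one entry from
$\{a/J,2a/J,\dots,a\}$ and $m-1$ zeros. There are $Jm$ fillings of a block. Put zeros in
the other positions below the diagonal and ones on the diagonal, and complete by
symmetry. Let $\cF$ be the set of $(Jm)^k$ matrices so obtained, and let $\ave$ denote
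the average over $\Sigma\in\cF$. Every $\Sigma\in\cF$ has $\|\Sigma-I\|^2\le2ka^2$. By
Lemma~\ref{LEM:chi} and $(i)$--$(iii)$, we have $\cF\subset\cG$ and
\begin{equation}\label{EQ:moment}
E_IZ_\Sigma^2\le e^{2nka^2}\le(5m)^{k/2},\qquad\Sigma\in\cF.
\end{equation}

Say that $\hat\Sigma$ {\it matches} $\Sigma$ on a block if
$|\hat\sigma_{ij}-\sigma_{ij}|<a/(2J)$ throughout that block. Let $Y_\Sigma$ be the
indicator that this happens on at least $k/2$ blocks. Two distinct fillings differ by at
least $a/J$ in some position, so $\hat\Sigma$ matches at most one of the $Jm$ fillings
of each block. There are at most $2^k$ ways to choose the set of matched blocks. Hence,
whatever the sample,
\begin{equation}\label{EQ:count}
\ave Y_\Sigma\le2^k(Jm)^{-k/2}.
\end{equation}
When \eqref{EQ:moment} and \eqref{EQ:count} are combined by the Cauchy--Schwarz
inequality, $m$ cancels:
\begin{equation}\label{EQ:CS}
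\ave P_\Sigma(Y_\Sigma=1)=E_I\ave Z_\Sigma Y_\Sigma
\le\big(E_I\ave Z_\Sigma^2\big)^{1/2}\big(E_I\ave Y_\Sigma\big)^{1/2}
\le\Big(\frac{20}J\Big)^{k/4}.
\end{equation}
Thus $P_\Sigma(Y_\Sigma=0)\ge1-(20/J)^{1/4}$ for some $\Sigma\in\cF$. When $Y_\Sigma=0$,
more than $k/2$ positions of $S$ carry an error of at least $a/(2J)$, and \eqref{EQ:S}
gives $d(\hat\Sigma,\Sigma)\ge(k/2)^{1/r}a/(2J)\ge\phi/(16J)$.
\epr

To recover the statement of [RT], it remains to compare $\phi$ with $\psi$. Their
hypotheses for the two problems read
\begin{equation}\label{EQ:ass}
Ru^{r-q}\le C_0,\qquad u^q\le C_0R,\qquad\text{where }u=\sqrt{(\log p)/n}.
\end{equation}
To these we add
\begin{equation}\label{EQ:room}
Rn^{q/2}\le C_1p^r
\end{equation}
for an arbitrary constant $C_1$. For $q=0$ this holds automatically with $C_1=1$. For
$q>0$ it is necessary, by Theorem~\ref{TH:up} below. It is also implicit in the proof in
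[RT], where the chosen number of nonzero entries has to fit into the matrix.

\begin{cor}\label{COR:RT}
Let $r\in\{1,2\}$ and $0\le q\le r$. Let $w:[0,\infty)\to[0,\infty)$ be non-decreasing,
with $w(0)=0$ and $w\not\equiv0$. Under \eqref{EQ:ass} and \eqref{EQ:room},
\begin{equation}\label{EQ:RT}
\inf_{\hat\Sigma}\sup_{\Sigma\in\cG}
E_\Sigma\,w\Big(\frac{d(\hat\Sigma,\Sigma)}{c_1\psi}\Big)\ge c,
\end{equation}
where $c>0$ depends only on $w$, and $c_1>0$ only on $C_0,C_1,q$ and $w$.
\end{cor}
\noindent{\sc Proof.} Put $s=Rn^{q/2}$. The second condition in \eqref{EQ:ass} gives
$s\ge1/(2C_0)$, so $L\le\log(1+2C_0p^2)$ and $\lambda\le\kappa u$ for some
$\kappa=\kappa(C_0)\ge1$. Hence $\psi^r\le\kappa^rRu^{r-q}$, and the two conditions in
\eqref{EQ:ass} yield in turn
$$
\psi^r\le\kappa^rC_0,\qquad\psi^r\le\kappa^rC_0^{-1}(rC_0)^{r/q}\rho^r\quad(q>0).
$$
Also, $(\sqrt n\,\psi)^r=sL^{(r-q)/2}\le s(1+L)\le s+p^r\le(C_1+1)p^r$. Therefore
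$\psi\le C\phi$ with $C=C(C_0,C_1,q)$. Choose $x_0$ with $w(x_0)>0$.
Theorem~\ref{TH:low} with $J=320$ gives \eqref{EQ:RT} with $c_1=1/(16JCx_0)$ and
$c=w(x_0)/2$.
\epr

The ingredients have clear precedents. Perturbing $I$ in $k$ entries, placed in a single
row and column for the $\|\cdot\|_1$ norm, follows [RT]. One spike per block is the
independent blocks prior of the Gaussian sequence model \citep{Joh}. \citet{DW} avoided
packings by counting the parameters close to a given estimate, and applied this to sparse
means through a Fano inequality. Inequality \eqref{EQ:CS} is an instance of the $\chi^2$
version of that principle, for which see \citet{CGZ} and \citet{EVG}, and \citet{Gun} in
the case of packings.

What is specific to the present proof is the combination of blocks with $J$ amplitudes.
The blocks replace estimates of binomial coefficients by the count \eqref{EQ:count}. The
amplitudes keep \eqref{EQ:CS} small even when $k=1$ or $m=1$, so that neither the very
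sparse nor the dense case needs a testing argument of its own.

\medskip

{\bf Large radii and the range of validity.} We now justify the amendments in ($c$).
Rescaling $w$ shows that the constants in \eqref{EQ:RT} must depend on it. To see that
they must in general depend on $q$, take $p=2$, $n=1$ and $R=r/2$. Then \eqref{EQ:ass}
and \eqref{EQ:room} hold with $C_0=2$ and $C_1=1$, and $\psi\ge1/2$. Yet every
$\Sigma\in\cG$ has $|\sigma_{12}|\le2^{-1/q}$, so the error of the estimator $I$ tends
to zero as $q\downarrow0$.

The need for \eqref{EQ:room} is shown by the sample covariance matrix
$\Sigma^*=n^{-1}\sum_iX_iX_i^\top$.

\begin{thm}\label{TH:up}
Fix $r\in\{1,2\}$, $0<q\le r$ and $C_0>0$. Along any sequence of triples $(n,p,R)$
satisfying \eqref{EQ:ass} and $t:=Rn^{q/2}/p^r\to\infty$, we have
$d(\Sigma^*,\Sigma)/\psi\to0$ in $P_\Sigma$-probability, uniformly over $\Sigma\in\cG$.
\end{thm}
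\noindent{\sc Proof.} Since $L\sim1/t$, we have
$(\sqrt n\,\psi/p)^r\sim t^{1-(r-q)/2}\to\infty$. Each entry of $\Sigma^*$ is unbiased
with variance at most $2/n$, so $E_\Sigma\|\Sigma^*-\Sigma\|^2\le2p^2/n$. This settles
$r=2$.

Let $r=1$, so that $\psi\sim t^{(1+q)/2}p/\sqrt n$. The first condition in
\eqref{EQ:ass} gives $tp\le2C_0\sqrt n$. Hence $\log p=o(n)$ and
$R=tp\,n^{-q/2}\le(2C_0)^q(tp)^{1-q}$, so $b=\sqrt{p(1+R)}$ satisfies
$b^2\log p=O(tp^2)$. As $|\sigma_{ij}|\le1$, we have
$\|\Sigma\|_1\le\min(p,1+R)\le b$, and $v^\top\Sigma v\le b^2$ for all $v\in\{-1,1\}^p$.

Let $\Sigma_j$ be the $j$th column of $\Sigma$. Regressing each observation on its $j$th
coordinate, we can write the $j$th column of $\Sigma^*-\Sigma$ as
$$
(V_j-1)\Sigma_j+\sqrt{V_j/n}\;G_j,\qquad nV_j\sim\chi^2_n,\quad
G_j\sim\cN_p(0,\Sigma-\Sigma_j\Sigma_j^\top).
$$
The $\ell_1$ norm $M_j=\max_vv^\top G_j$ of $G_j$ has mean at most $p$ and is a maximum
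of centered Gaussian variables with variances at most $b^2$. The $\chi^2$ tail bound and
Gaussian concentration \citep[Chapter~2]{Wai} give
$$
P_\Sigma(|V_j-1|>x)\le2e^{-nx^2/8}\quad(0<x<1),\qquad
P_\Sigma(M_j>p+by)\le e^{-y^2/2}\quad(y>0).
$$
By a union bound over $j$, uniformly on $\cG$,
$$
\|\Sigma^*-\Sigma\|_1=O_P\Big(\frac{p+b\sqrt{\log p}}{\sqrt n}\Big)
=O_P\big(p\sqrt{t/n}\big)=o_P(\psi).
$$
\epr

Such sequences exist: take $p=2$, $R=C_0=1$ and $n\to\infty$. Along any of them,
\eqref{EQ:RT} fails for $w(x)=\mathbf 1\{x\ge1\}$, whatever the constants $c_0,c_1,c$.
Consequently, for fixed $q$, the bound asserted in [RT] holds with common constants on a
set of triples satisfying \eqref{EQ:ass} if and only if \eqref{EQ:room} holds on that
set for some $C_1$. Corollary~\ref{COR:RT} therefore gives their theorem on the whole
range where it is true.

\end{document}
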